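# The Complexity of the Monotone Variational Inequality Problem in a Variable Metric

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider monotone variational inequalities on a compact convex set whose Jacobian has condition number at most $\kappa$, point by point, relative to a known continuous field of positive definite matrices $B(v)$. The field need not be a Hessian, and its variation is not restricted. We count only evaluations of the mapping, and we measure the error relative to the diameter of the feasible set in the metric $B$.

For large $\kappa$ and $\epsilon\le\kappa^{-2}$, the number of evaluations needed to reach accuracy $\epsilon$, in the worst case over all dimensions and metrics, is $\exp(\Theta(\kappa))\ln(1/\epsilon)$. More precisely, it is $(1+\kappa/\tau)^{\Theta(\tau)}\ln(1/\epsilon)$, where $\tau\le\kappa$ bounds the asymmetry of the Jacobian and exceeds an absolute constant. Pointwise conditioning therefore gives global linear convergence at a rate independent of the dimension and of the metric. The price is exponential in $\kappa$, whereas it is polynomial for convex minimization.

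The upper bound is attained by an auxiliary problem method with memory, which needs one known mapping of the same class. The lower bound holds for randomized methods with access to all derivatives.

**Keywords:** Variational Inequality Problem, Variable Metric Methods, Oracle Complexity, Network Equilibrium.

## Résumé

Nous étudions les inéquations variationnelles monotones sur un convexe compact dont le jacobien a, en chaque point, un conditionnement au plus $\kappa$ par rapport à une métrique variable connue. Seules les évaluations de l'opérateur sont comptées, et l'erreur est rapportée au diamètre du domaine. Pour $\kappa$ grand et $\epsilon\le\kappa^{-2}$, le nombre d'évaluations nécessaires, dans le pire cas sur toutes les dimensions et toutes les métriques, est $\exp(\Theta(\kappa))\ln(1/\epsilon)$.

**Mots-clés:** Inéquation variationnelle, Métrique variable, Complexité, Équilibre de réseau.

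## 1 Introduction

Let $\Omega\subset R^m$ be compact and convex, and let $s$ be a continuously differentiable monotone mapping. We are concerned with the problem

$$(VIP)\qquad \text{find } v^*\in\Omega \text{ such that } s(v^*)^T(u-v^*)\ge0\ \text{ for all } u\in\Omega. \tag{1}$$

Many methods for (1) solve subproblems in a metric that changes with the current point. Extending the work of Fukushima (1992), Wu, Florian and Marcotte (1990) placed the projection, linearized Jacobi, quasi-Newton and symmetrized Newton methods in one descent framework, through the proximity measure $\frac12(u-v)^TB(v)(u-v)$. Their descent result for a variable matrix requires a sign condition on $\nabla B(v)$.

The purpose of a variable matrix is to make $\nabla s(v)$ well conditioned relative to $B(v)$ at every $v$, when no constant matrix can do so. We ask what this pointwise property is worth globally. Does it alone bound the number of evaluations of $s$ needed to solve (1), and if so, by how much?

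The classical theory does not settle the question. Conditions imposed at the solution yield local convergence (Pang and Chan, 1982, Florian and Spiess, 1982). The global condition of Dafermos (1983) compares derivatives taken at different points. The auxiliary problem principle (Cohen, 1988) uses constants measured in a fixed norm.

More recent results cover special metrics or special mappings. For a constant metric and condition number $\kappa$, $O(\kappa\ln(1/\epsilon))$ evaluations suffice (Tseng, 1995, Nesterov and Scrimali, 2011). For convex minimization, the theory of relative smoothness turns a pointwise comparison of two Hessians into a global rate (Bauschke, Bolte and Teboulle, 2017, Lu, Freund and Nesterov, 2018). Cohen, Sidford and Tian (2021) treat monotone mappings under a three-point condition relative to a Bregman distance.

The special role of Hessian metrics is explained by Alvarez, Bolte and Brahic (2004) and by Mertikopoulos and Sandholm (2018). For other metrics, Gunasekar, Woodworth and Srebro (2021) prove linear convergence for minimization in terms of Euclidean eigenvalue bounds. Barakat et al. (2026) show that online gradient descent can have linear regret when the underlying metric is not a Hessian. We know of no earlier bound for (1) that depends on pointwise conditioning alone and holds in every metric.

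In this paper we determine the worst-case complexity up to constant factors in the exponent. Let $\tau\in[1,\kappa]$ be the asymmetry parameter defined in section 2. The value $\tau=1$ corresponds to gradients, and $\tau=\kappa$ imposes no restriction. With accuracy measured relative to the diameter of $\Omega$ in the metric $B$, we prove the following.

1. For every metric, $(1+\kappa/\tau)^{O(\tau)}\ln(1/\epsilon)$ evaluations of $s$ suffice when $\epsilon\le1/2$. The method solves auxiliary problems for one fixed, known mapping of the same class, and this work is not counted.
2. If $\tau$ exceeds an absolute constant and $\epsilon\le\kappa^{-2}$, there is a metric, in sufficiently high dimension, for which every method needs $(1+\kappa/\tau)^{\tau/200}\ln(1/\epsilon)$ evaluations.

Several of our tools have well-known ancestors. Summing monotonicity inequalities over pairs of iterates with translation-invariant weights is the multiplier technique of Zames and Falb (1968), brought to optimization by Lessard, Recht and Packard (2016). Hard instances that reveal themselves a little at a time go back to Nemirovsky and Yudin (1983), and thresholds that hide information from randomized methods appear in Woodworth and Srebro (2016). Dyadic trees as an obstruction to uniform convexity are classical (see Pisier, 1975).

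Section 2 describes the problem class. Section 3 presents the algorithm and its analysis, and section 4 constructs the hard problems. Section 5 draws consequences for particular metrics and methods, and section 6 concludes.

## 2 Definitions and assumptions

A *metric* is a continuous field $B(v)$ of symmetric positive definite matrices on $\Omega$. We write $\|d\|_v^2=d^TB(v)d$ and

$$\Delta(u,v)=\int_0^1\|u-v\|^2_{v+t(u-v)}\,dt,\qquad R=\max_{u,v\in\Omega}\Delta(u,v). \tag{2}$$

For constant $B$, $\Delta$ is the squared distance. For a Hessian metric it is the symmetrized Bregman distance. We call $R$ the diameter of $\Omega$ in the metric $B$.

Let $1\le\tau\le\kappa$. The class $\mathcal F=\mathcal F(\Omega,B,\kappa,\tau)$ consists of the mappings $s$, continuously differentiable near $\Omega$, such that for all $v\in\Omega$ and $p,d\in R^m$,

$$d^T\nabla s(v)d\ \ge\ \|d\|_v^2, \tag{3}$$

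$$|p^T\nabla s(v)d|\ \le\ \kappa\,\|p\|_v\|d\|_v, \tag{4}$$

$$|p^T\nabla s(v)d|\ \le\ \tau\,(p^T\nabla s(v)p)^{1/2}(d^T\nabla s(v)d)^{1/2}. \tag{5}$$

Inequality (5) is the usual sector condition. It holds with $\tau=1$ exactly when $\nabla s(v)$ is symmetric, and with $\tau=\kappa$ it follows from (3) and (4). We put

$$\Lambda=\tau\ln(1+\kappa/\tau),$$

so that $\Lambda\ge\ln(1+\kappa)$ and $\Lambda\ge\tau\ln2$.

For any mapping $f$, let $D_f(u,v)=(f(u)-f(v))^T(u-v)$. Integration along a segment gives

$$\Delta\le D_s\le\kappa\Delta\qquad\text{for } s\in\mathcal F. \tag{6}$$

In particular (1) has a unique solution $v^*$. A point $v\in\Omega$ is an *$\epsilon$-solution* if $\Delta(v,v^*)\le\epsilon R$.

A *method* knows $\Omega$, $B$, $\kappa$, $\tau$ and $\epsilon$, and obtains information on $s$ only by evaluations at points of $\Omega$. It may be randomized, and its other computations are free. It *succeeds* if, for every $s\in\mathcal F$, it returns an $\epsilon$-solution with probability at least $1/2$. Let $\mathcal C(\kappa,\tau,\epsilon)$ be the least $q$ such that, for every $m$, $\Omega$ and $B$, some method succeeds with at most $q$ evaluations.

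Our algorithm is deterministic and uses only the values $s(v)$. In the lower bounds an evaluation may return the whole germ of $s$ at $v$, hence all its derivatives.

The letter $C$ and the symbol $O(\cdot)$ refer to absolute constants.

## 3 A general algorithm for variable metrics

In this section we prove the upper bound. The main difficulty is that no triangle inequality for $\Delta$ is available with a constant independent of $B$. The following inequality takes its place.

**Proposition 3.1** *Let $f$ and $r$ be continuously differentiable near $\Omega$, with $\nabla f$ positive semidefinite on $\Omega$. Assume that, for some $\Gamma>0$,*

$$|p^T\nabla r(v)d|\le\Gamma\,(p^T\nabla f(v)p)^{1/2}(d^T\nabla f(v)d)^{1/2} \tag{7}$$

*for all $v\in\Omega$ and all $p,d$. Then $|D_r|\le\Gamma D_f$ and, for all $u_1,u_2,u_3\in\Omega$,*

$$|(r(u_1)-r(u_3))^T(u_2-u_3)|\le C\,\Gamma\sum_{i<j}D_f(u_i,u_j). \tag{8}$$

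**Proof.** The first claim follows by integration. Denote the sum in (8) by $\Sigma$.

Let $y_1,y_2,y_3$ be the vertices of an equilateral triangle inscribed in the unit circle of $R^2$, and let $y\mapsto u_0+Py$ be the affine map sending $y_i$ to $u_i$. Replace $f$ by $P^Tf(u_0+Py)$, and $r$ likewise. This preserves (7) and both sides of (8), so we may work in the plane with $u_i=y_i$.

Let $Z$ be the disc of radius $1/4$ about the origin. The barycentric coordinates $\mu_i$ of a point $y\in Z$ are at least $1/6$. Since $\sum_i\mu_i(y-y_i)=0$, we have

$$\sum_i\mu_iD_f(y,y_i)=\sum_{i<j}\mu_i\mu_jD_f(y_i,y_j)\le\Sigma/4 .$$

All terms are nonnegative, so $D_f(y,y_i)\le\frac32\Sigma$.

Let $h$ be either $f$ or $r/\Gamma$, so that $|D_h|\le D_f$. Let $J$ be the rotation through a right angle. Write $h(y)=\tilde h(y)+c+\omega Jy$, choosing $c\in R^2$ and $\omega\in R$ so that $\tilde h(y_1)=0$ and $\tilde h(y_2)$ is parallel to $y_2-y_1$. Then $D_{\tilde h}=D_h$, and therefore $|\tilde h(y_2)|\le\Sigma$.

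If $y=y_3$ or $y\in Z$, then $y$ is at distance at least $1/4$ from the line through $y_1$ and $y_2$, and

$$|(\tilde h(y)-\tilde h(y_i))^T(y-y_i)|\le\tfrac32\Sigma,\qquad i=1,2 .$$

Hence $|\tilde h(y)|\le C\Sigma$ at all such points.

For $h=f$, the divergence theorem now gives $\int_Z\operatorname{div}f\le C\Sigma$. For $h=r/\Gamma$, (7) gives

$$|2\omega+\operatorname{curl}\tilde h|=|\operatorname{curl}h|\le2(\partial_1f_1\,\partial_2f_2)^{1/2}\le\operatorname{div}f .$$

Integrating over $Z$ and using Green's theorem, we get $|\omega|\le C\Sigma$. Thus $|h(y_1)-h(y_3)|\le C\Sigma$, which proves (8). □

A product $(r(u_1)-r(u_2))^T(u_3-u_4)$ is the difference of two products of the form (8). It is therefore bounded by $C\Gamma$ times the sum of the six values $D_f(u_i,u_j)$.

Fix a *model* $g\in\mathcal F$. It is chosen once, from the data $\Omega,B,\kappa,\tau$, without evaluating $s$. For the unknown $s\in\mathcal F$, put $r=s-g$.

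Let $\gamma\in(0,1/2]$ be a small absolute constant, fixed in the proof of Theorem 3.1. The constants $C$ below do not depend on it. Put

$$n=\lceil6\Lambda/\gamma\rceil,\qquad \nu=\tau/\kappa,\qquad \psi(t)=\ln\frac{\nu+t}{\nu+1-t}.$$

Note that $\kappa\le2^n$. Choose $0=t_0<\dots<t_n=1$ so that the values $\psi(t_j)$ are equally spaced, and define

$$\lambda_j=t_{j+1}-t_j\ \ (j<n),\qquad a_j=2^{-j},\qquad\Gamma_j=2\tau\psi'(t_j),\qquad D_j=D_{g+t_jr}.$$

**Proposition 3.2** *Condition (7) holds with $f=g+t_jr$ and $\Gamma=\Gamma_j\le4\kappa$, and $\Delta\le D_j\le\kappa\Delta$. Moreover, for $j<n$ and $h\le n$,*

$$\lambda_j\Gamma_h\le\gamma\,(3/2)^{|j-h|},\qquad\Gamma_j\le\tfrac32\Gamma_{j+1},\qquad D_j\le2D_{j+1}. \tag{9}$$

**Proof.** Let $f=(1-t)g+ts$. As a quadratic form, $\nabla f$ dominates each of $B$, $t\nabla s$ and $(1-t)\nabla g$. By (4) and (5), condition (7) holds with the constant

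$$\min\{\kappa,\tau/t\}+\min\{\kappa,\tau/(1-t)\}\le\frac{2\tau}{\nu+t}+\frac{2\tau}{\nu+1-t}=2\tau\psi'(t)\le4\kappa .$$

The bounds on $D_j$ follow from (6).

The spacing of the values $\psi(t_j)$ is $\omega=2\Lambda/(\tau n)\le\gamma/(3\tau)$, so $e^\omega\le3/2$. Since $|\psi''|\le(\psi')^2$, we have $\psi'(t)\le\psi'(t')\,e^{|\psi(t)-\psi(t')|}$ for all $t,t'$. Also $\lambda_j=\omega/\psi'(t')$ for some $t'\in[t_j,t_{j+1}]$. These facts give the first two inequalities of (9).

Finally, $|D_{j+1}-D_j|=\lambda_j|D_r|\le\gamma D_j\le D_j/2$. □

The algorithm solves the model problem after correcting it by $n$ moving averages of the observed model error. The averages run on geometrically spaced time scales.

**Algorithm A**

[step 1] [Initialization] Choose $v^0\in\Omega$. Set $c_j^1=s(v^0)-g(v^0)$ for $0\le j<n$, and set $k=1$.

[step 2] [Subproblem] Find $v^k\in\Omega$ such that

$$\Big[g(v^k)+\sum_{j<n}\lambda_jc_j^k\Big]^T(u-v^k)\ge0\quad\text{for all }u\in\Omega. \tag{10}$$

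[step 3] [Update] Evaluate $s(v^k)$ and set $c_j^{k+1}=(1-a_j)c_j^k+a_j\,(s(v^k)-g(v^k))$ for $0\le j<n$. Increase $k$ by one and go to step 2.

Problem (10) has a unique solution, because $g$ is continuous and strongly monotone. The point $v^l$ costs $l$ evaluations of $s$.

For the analysis, put $v^k=v^0$ for $k<0$. For $0\le j\le n$, let $\pi_j$ be the geometric law $\pi_j(t)=a_j(1-a_j)^{t-1}$, $t\ge1$. Let $T_j$ and $T_j'$ have law $\pi_j$, all these variables being independent. Then

$$c_j^k=\mathbb E\,r(v^{k-T_j}),$$

and we use this formula to define $c_j^k$ for $k\le0$. Put $a_{ij}=a_i+a_j-a_ia_j$, so that $a_{ij}\ge\max\{a_i,a_j\}$. We need three elementary facts.

(G1) For $i\ne j$, the law of $T_i+T_j'$ is $(a_j\pi_i-a_i\pi_j)/(a_j-a_i)$. This follows by partial fractions from the generating function $a_j/(a_j+z^{-1}-1)$ of $\pi_j$.

(G2) For $i<n$, the law of $T_i+T_i'$ is at most $8\pi_{i+1}$. Indeed, at $t\ge2$ the ratio of the two laws is at most $4a_i(t-1)(1-a_i/2)^{t-2}\le8$.

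(G3) By lack of memory, $T_j'-T_i$ is independent of $\min\{T_i,T_j'\}$. It is distributed as $T_j$ with probability $1-a_j/a_{ij}$, as $-T_i$ with probability $1-a_i/a_{ij}$, and is zero otherwise.

Fix $l\ge1$. Let $\delta=2^{-7n}$ and $\chi_k=e^{-\delta|k-l|}$. Sums over $k$ run over all integers. Define

$$S_i=\mathbb E\sum_k\chi_kD_i(v^k,v^{k-T_i}),\qquad S_*=\sum_k\chi_kD_n(v^k,v^*),\qquad S=S_*+\sum_{i=0}^nS_i .$$

These quantities are finite, since $\Omega$ is compact. Our aim is to bound $S$. The two error terms will be

$$Z_1=8^n\delta S,\qquad Z_2=\kappa^2R\,e^{-\delta l}/\delta .$$

We also define, for integers $k,k',L$,

$$\Phi(k,k')=(r(v^k)-r(v^*))^T(v^{k'}-v^*),\qquad\varphi(L)=\sum_{k'-k=L}\chi_{\max\{k,k'\}}\Phi(k,k').$$

The next result says that these sums are almost invariant under a shift of time.

**Proposition 3.3** *Let $V,V'$ be nonnegative random integers. Assume that $U=\min\{V,V'\}$ is independent of $L=V-V'$ and is stochastically dominated by $T_n$. Then, for every $i$,*

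$$\mathbb E\sum_k\chi_kD_i(v^{k-V},v^{k-V'})\le2\,\mathbb E\sum_k\chi_kD_i(v^k,v^{k-|L|}). \tag{11}$$

*If the law of $|L|$ is a mixture of $\pi_0,\dots,\pi_n$ and the point mass at $0$, then also*

$$\mathbb E\sum_k\chi_k\Phi(k-V,k-V')=\mathbb E\,\varphi(L)+O(Z_1). \tag{12}$$

**Proof.** We have

$$|\chi_{k+U}-\chi_k|\le(e^{\delta U}-1)\chi_k,\qquad\mathbb E\,e^{\delta U}-1\le2^{n+1}\delta\le1 .$$

Replacing $k$ by $k+U$ and using independence proves (11). In the same way,

$$\mathbb E\sum_k\chi_kD_n(v^{k-T_i},v^*)\le2S_* . \tag{13}$$

By (8) and $D_i\le\kappa D_n$, we have for every $i$

$$|\Phi(k,k')|\le C\kappa^2\,[D_i(v^k,v^{k'})+D_n(v^k,v^*)+D_n(v^{k'},v^*)].$$

The same change of index therefore produces in (12) an error of at most $2^{n+1}\delta\cdot C\kappa^2S=O(Z_1)$. □

Put

$$q_i=a_i\,\mathbb E[\varphi(0)-\varphi(T_i)],\qquad\beta_i=a_i\Gamma_iS_i+Z_1 .$$

**Proposition 3.4** *We have*

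$$|q_{i+1}-q_i|\le C(\beta_i+\beta_{i+1})\ \ (i<n),\qquad|q_n|\le C(\beta_n+a_n\Gamma_nS_*). \tag{14}$$

**Proof.** Write $T=T_i$ and $T'=T'_{i+1}$, and consider

$$Y=\mathbb E\sum_k\chi_k\,(r(v^{k-T})-r(v^{k-T-T'}))^T(v^k-v^{k-T}).$$

By (G1), $T+T'$ has law $2\pi_{i+1}-\pi_i$. Expanding the product and using (12), we get

$$Y=\mathbb E[\varphi(T)+\varphi(T')-\varphi(0)-\varphi(T+T')]+O(Z_1)=\frac2{a_i}(q_{i+1}-q_i)+O(Z_1).$$

The product involves three iterates, separated by the lags $T$, $T'$ and $T+T'$. The last lag has law at most $2\pi_{i+1}$. Hence (8), (9) and (11) give $|Y|\le C\Gamma_i(S_i+S_{i+1})$, and the first inequality follows.

For the second, apply (8) and (13) to

$$q_n/a_n=\mathbb E\sum_k\chi_k\,(r(v^k)-r(v^{k-T_n}))^T(v^k-v^*).\qquad\square$$

We now use the subproblem (10).

**Proposition 3.5** *For $0\le i\le n$,*

$$S_i\le C\gamma\Big(\sum_{h\le i}S_h+\sum_{h>i}4^{i-h}S_h\Big)+C(4^nZ_1+Z_2). \tag{15}$$

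*Moreover,*

$$S_*\le C\gamma S+C(4^nZ_1+Z_2). \tag{16}$$

**Proof.** For $k,k'\ge1$, adding two instances of (10) gives

$$D_0(v^k,v^{k'})+\sum_j\lambda_j(c_j^k-c_j^{k'})^T(v^k-v^{k'})\le0 . \tag{17}$$

For arbitrary $k,k'$, the left side is at most $C\kappa^2R$, by the four-point form of (8).

Take $k'=k-T_i$, multiply by $\chi_k$, sum over $k$ and take expectations. The terms with $k'\le0$ have total weight

$$\mathbb E\sum_{k\le T_i}\chi_k\le\mathbb E\sum_{k\le T_i}e^{\delta(k-l)}\le Ce^{-\delta l}/\delta .$$

Since $D_i=D_0+\sum_{j<i}\lambda_jD_r$, we obtain

$$S_i\le\sum_{j<i}\lambda_j|X_{ij}-G_i|+\sum_{i\le j<n}\lambda_j|X_{ij}|+CZ_2, \tag{18}$$

where

$$G_i=\mathbb E\sum_k\chi_kD_r(v^k,v^{k-T_i}),$$

$$X_{ij}=\mathbb E\sum_k\chi_k\,(r(v^{k-T_j'})-r(v^{k-T_i-T_j'}))^T(v^k-v^{k-T_i}).$$

Note that $|G_i|\le\Gamma_iS_i$. By (12) and (G3),

$$\mathbb E[\varphi(0)-\varphi(-T_i)]=G_i-q_i/a_i+O(Z_1),$$

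$$X_{ij}=\mathbb E[2\varphi(T_j')-\varphi(T_j'-T_i)-\varphi(T_j'+T_i)]+O(Z_1).$$

For $j\ne i$, (G1) and (G3) turn the last expectation, up to $O(Z_1)$, into

$$-\frac{2q_j}{a_j}+\Big(1-\frac{a_j}{a_{ij}}\Big)\frac{q_j}{a_j}+\Big(1-\frac{a_i}{a_{ij}}\Big)\Big(G_i-\frac{q_i}{a_i}\Big)+\frac{a_jq_i/a_i-a_iq_j/a_j}{a_j-a_i}.$$

The coefficients of $q_i$ and $q_j$ are opposite, and we find

$$X_{ij}=\Big(1-\frac{a_i}{a_{ij}}\Big)G_i+\frac{a_j(2-a_i)}{(a_j-a_i)\,a_{ij}}\,(q_i-q_j)+O(Z_1). \tag{19}$$

Here $|a_j-a_i|\ge\frac12\max\{a_i,a_j\}$.

Case 1: $j<i$. By (14) and (19),

$$|X_{ij}-G_i|\le\frac C{a_j}\sum_{h=j}^i\beta_h .$$

By (9), $\lambda_j\Gamma_ha_h/a_j\le\gamma(3/4)^{h-j}$ for $h\ge j$. Summing over $j$, these terms contribute to (18) at most $C\gamma\sum_{h\le i}S_h+C4^nZ_1$.

Case 2: $j>i$. Now $0\le1-a_i/a_{ij}\le a_j/a_i$, so

$$|X_{ij}|\le\frac{Ca_j}{a_i^2}\sum_{h=i}^j\beta_h+CZ_1 .$$

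By (9), $\lambda_j\Gamma_ha_ja_h/a_i^2\le\gamma(3/4)^{j-h}4^{i-h}$ for $h\le j$. These terms contribute at most $C\gamma\sum_{h\ge i}4^{i-h}S_h+C4^nZ_1$.

Case 3: $j=i<n$. The four iterates in $X_{ii}$ are separated by the lags $T_i$, $T_i'$, $|T_i-T_i'|$ and $T_i+T_i'$. The four-point form of (8), together with (9), (11), (G2) and (G3), gives $|X_{ii}|\le C\Gamma_i(S_i+S_{i+1})$. This term contributes at most $C\gamma(S_i+S_{i+1})$.

This proves (15).

For (16), add (1) and (10). For $k\ge1$ this gives

$$D_n(v^k,v^*)\le\sum_j\lambda_j\,(r(v^k)-c_j^k)^T(v^k-v^*).$$

For $k\le0$, the right side is zero and the left side is at most $\kappa R$. Hence

$$S_*\le\sum_j\lambda_jq_j/a_j+CZ_2 .$$

By (14), $|q_j|\le C\sum_{h\ge j}\beta_h+Ca_n\Gamma_nS_*$. The estimate of $\lambda_j\Gamma_ha_h/a_j$ used in Case 1 now yields (16). □

**Theorem 3.1** *There is an absolute constant $\gamma>0$ with the following property. For every $\Omega$, $B$ and $1\le\tau\le\kappa$, all $g,s\in\mathcal F$ and every $v^0\in\Omega$, Algorithm A satisfies*

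$$\Delta(v^l,v^*)\le2^{11n}R\,\exp(-l/2^{7n}),\qquad l\ge1 .$$

*Consequently, for $\epsilon\le1/2$,*

$$\mathcal C(\kappa,\tau,\epsilon)\le(1+\kappa/\tau)^{O(\tau)}\ln(1/\epsilon).$$

**Proof.** Multiply (15) by $2^{-i}$ and sum over $i$. The first term on the right becomes at most $3C\gamma\sum_h2^{-h}S_h$, and for small $\gamma$ it is absorbed by the left side. Thus

$$\sum_iS_i\le2^n\sum_i2^{-i}S_i\le C(8^nZ_1+2^nZ_2).$$

Adding (16) and using $8^nZ_1=2^{-n}S$, we get

$$S\le C(\gamma+2^{-n})S+C2^nZ_2 .$$

Since $n\ge6\ln2/\gamma$, a sufficiently small absolute $\gamma$ makes $C(\gamma+2^{-n})\le1/2$. Then

$$\Delta(v^l,v^*)\le S\le2C\,2^nZ_2\le2^{2n}Z_2\le2^{11n}Re^{-\delta l}.$$

The last assertion follows from $n=O(\Lambda)$. □

## 4 A family of hard network equilibrium problems

In this section we show that the exponent in Theorem 3.1 has the right order. The examples are equilibrium problems with one origin-destination pair, in which a link interacts only with the other link leaving the same node.

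Let $\tau_0$ be a sufficiently large absolute constant, greater than $4096$, and let $\tau_0\le\tau\le\kappa$. Put

$$b=\frac\tau{32},\qquad W=(1+\kappa/\tau)^{1/2},\qquad N=W^{b/2}=e^{\Lambda/128},\qquad\eta=W^{-32b}=e^{-\Lambda/2}.$$

Then $b\ge4$, $N\ge2$ and $2\le W^2\le2\kappa/\tau$.

Consider a network with levels $0,\dots,K$. Level $0$ is the origin and level $K$ is the destination. Each node $a$ of level $k<K$ has two outgoing links, $a+$ and $a-$, which lead to level $k+1$. Every node is reachable from the origin. Paths thus correspond to words $\sigma\in\{+,-\}^K$.

Let $1_\sigma$ be the link flow vector of the path $\sigma$, and let $\bar v$ be the average of these vectors. For a small $\alpha\in(0,1/4]$, put

$$v^\sigma=(1-\alpha)1_\sigma+\alpha\bar v,\qquad\Omega=\operatorname{conv}\{v^\sigma\}.$$

All link flows are positive on $\Omega$.

For a flow $v$ and a direction $d$, define at the node $a$

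$$x=v_{a+}+v_{a-},\qquad t=v_{a-}/x,\qquad\xi=d_{a+}+d_{a-},\qquad\zeta=d_{a-}-t\xi .$$

Let

$$\rho(t)=t(1-t)+\frac1N,\qquad B_a(d)=\rho(t)\,\xi^2+\frac{\zeta^2}{\rho(t)} .$$

Note that $1/N\le\rho\le1$. Give each node $a$ of level $k$ the weight $w_a=w_k=(1-1/N)^k$. The metric is

$$\|d\|_v^2=\frac1{4W}\sum_aw_aB_a(d). \tag{20}$$

To define the costs, let

$$z(t)=\int_{1/2}^t\frac{dt'}{\rho(t')},\qquad Y^\pm(t)=e^{\pm z(t)/b}.$$

Since $\rho(t)\ge t/2+1/N$ on $[0,1/2]$, symmetry gives $|z|\le2\ln(1+N/4)\le2\ln N$. Hence $1/W\le Y^\pm\le W$.

Let $F_a^\pm(v)$ be the cost vector, supported on the two links leaving $a$, that is defined by

$$F_a^\pm(v)^Td=x\,Y^\pm(t)\,[\rho(t)\xi\pm b\zeta]\qquad\text{for all }d .$$

Choose a smooth nonincreasing function $\theta:(0,\infty)\to(0,1]$ such that

$$\theta=1\text{ on }(0,\eta],\qquad\theta(1)=W^{-4},\qquad x\theta'(x)/\theta(x)\ge-\frac1{4b}.$$

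This is possible because $\ln\theta$, as a function of $\ln x$, need only have mean slope $-1/(8b)$ between $x=\eta$ and $x=1$.

For a path $\sigma$, define

$$s_\sigma=\sum_aw_a\,(\theta_a^+F_a^++\theta_a^-F_a^-). \tag{21}$$

Here $\theta_a^-=\theta(x)$ if $\sigma$ uses the link $a+$, and $\theta_a^+=\theta(x)$ if $\sigma$ uses the link $a-$, where $x$ is the flow through $a$. All other factors equal $1$. A node whose flow is below $\eta$ therefore reveals nothing about $\sigma$.

**Proposition 4.1** *For every path $\sigma$, we have $s_\sigma\in\mathcal F(\Omega,B,\kappa,\tau)$. Moreover, $d^T\nabla s_\sigma(v)d\le16W^2\|d\|_v^2$.*

**Proof.** Consider one term $F=\theta_a^\pm F_a^\pm$. Let $\vartheta\in[-1/(4b),0]$ be the derivative of $\ln\theta_a^\pm$ with respect to $\ln x$. Let $(\xi,\zeta)$ correspond to $d$ and $(\xi',\zeta')$ to $p$.

The derivatives of $x$, $t$ and $\zeta'$ in the direction $d$ are $\xi$, $\zeta/x$ and $-\xi'\zeta/x$. It follows that

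$$p^T\nabla F\,d=\theta_a^\pm Y^\pm\begin{pmatrix}\sqrt\rho\,\xi'\\ \zeta'/\sqrt\rho\end{pmatrix}^{T}M\begin{pmatrix}\sqrt\rho\,\xi\\ \zeta/\sqrt\rho\end{pmatrix},\qquad M=\begin{pmatrix}1+\vartheta&\ \rho'\pm\frac1b\mp b\\ \pm b(1+\vartheta)&1\end{pmatrix}.$$

The symmetric part of $M$ has diagonal entries in $[15/16,1]$. Its off-diagonal entry is $\frac12(\rho'\pm(1/b+b\vartheta))$, of absolute value at most $5/8$. Its eigenvalues therefore lie in $[1/4,2]$. The skew part has norm at most $b+5/8$, so $\|M\|_2\le2b$.

Put $\mu_a=\theta_a^+Y^++\theta_a^-Y^-$. One of the two factors $\theta_a^\pm$ equals $1$, so $1/W\le\mu_a\le2W$. Summing over the nodes, we obtain

$$\tfrac14\sum_aw_a\mu_aB_a(d)\le d^T\nabla s_\sigma d\le2\sum_aw_a\mu_aB_a(d),$$

$$|p^T\nabla s_\sigma d|\le2b\sum_aw_a\mu_a\,(B_a(p)B_a(d))^{1/2}.$$

The first line gives (3) and the last assertion of the proposition. By the Cauchy-Schwarz inequality, the second gives (5) with the constant $8b\le\tau$, and (4) with the constant $16bW^2\le\kappa$. □

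**Proposition 4.2** *If $\alpha$ is small enough, then, for every $\sigma$, the solution of (1) for $s_\sigma$ is $v^\sigma$.*

**Proof.** The mapping $s_\sigma$ extends continuously to all nonnegative flows, with zero costs at nodes that carry no flow. We show that, at the flow $1_\sigma$, the path $\sigma$ is strictly cheaper than every other path.

Let $a$ be the node of $\sigma$ at level $k$. By symmetry, assume that $\sigma$ uses $a+$, so that $x=1$ and $t=0$. Put $y=Y^+(0)=Y^-(1)$. Then $Y^-(0)=1/y$. Since $y^2\ge W^{-2}$ and $W^2\ge2$, we have $\theta(1)/y\le y/2$.

The cost of $a+$ is

$$\frac{w_k}N\Big(y+\frac{\theta(1)}y\Big)\le\frac{3w_ky}{2N}.$$

The cost of $a-$ exceeds it by

$$w_kb\Big(y-\frac{\theta(1)}y\Big)\ge2w_ky .$$

In particular, all link costs are nonnegative.

A path that first leaves $\sigma$ at level $k$ pays at least $2w_ky$ more at that level. Afterwards it saves at most

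$$\frac{3y}{2N}\sum_{k'>k}w_{k'}\le\tfrac32w_ky .$$

Hence $\sigma$ is strictly cheapest at $1_\sigma$. By continuity, it remains so at $v^\sigma$ for small $\alpha$. Since

$$s_\sigma(v^\sigma)^T(v^{\sigma'}-v^\sigma)=(1-\alpha)\,s_\sigma(v^\sigma)^T(1_{\sigma'}-1_\sigma)\ge0$$

for every path $\sigma'$, the result follows. □

We fix such an $\alpha$. Our main example is the *tree network*, whose nodes of level $k<K$ are the words of length $k$.

**Proposition 4.3** *In the tree network, $R\le\tau W/4$. For $d\in\Omega-\Omega$, $v\in\Omega$ and any link $\ell$ leaving level $k$,*

$$\|d\|_v^2\ge\frac{w_k}{8W}\,d_\ell^2 . \tag{22}$$

**Proof.** Follow any path, and let $t'_a$ be the fraction of the flow $x_a$ at the node $a$ that leaves this path. Under $s_\sigma$, the link of the path leaving $a$ has a cost of absolute value at most

$$w_ax_a\,[2W\rho+bWt_a']. \tag{23}$$

Along the path, $\rho\le t'_a+1/N$ and $\sum_aw_a\le N$. In a tree we also have $\sum_ax_at_a'\le1$. Every path cost is therefore at most $(b+4)W\le2bW$ in absolute value. Points of $\Omega$ are convex combinations of paths, so

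$$\Delta\le D_{s_\sigma}\le8bW=\tau W/4 .$$

For (22), note that $|d_{a\pm}|\le|\xi|+|\zeta|$. Hence

$$d_{a\pm}^2-\xi^2\le2|\xi\zeta|+\zeta^2\le2B_a(d).$$

At the origin $\xi=0$, and at every other node $\xi$ is the component of $d$ on the incoming link. Summing along the path that leads to $\ell$ proves (22). □

**Theorem 4.1** *If $\tau_0\le\tau\le\kappa$ and $\epsilon\le\kappa^{-2}$, then*

$$\mathcal C(\kappa,\tau,\epsilon)\ge(1+\kappa/\tau)^{\tau/200}\ln(1/\epsilon).$$

*This holds even if every evaluation returns the germ of $s$.*

**Proof.** Take the tree network with $K=\lfloor\frac N8\ln(1/\epsilon)\rfloor$. Then $w_K\ge e^{-2K/N}\ge\epsilon^{1/4}$.

Suppose that $v\in\Omega$ has flow at most $1/2$ on the last link of $\sigma$. The flow of $v^\sigma$ on that link is at least $3/4$, so Proposition 4.3 gives

$$\frac{\Delta(v,v^\sigma)}R\ge\frac{w_K}{32\tau W^2}\ge\frac{\epsilon^{1/4}}{64\kappa}>\epsilon .$$

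An $\epsilon$-solution must therefore have flow greater than $1/2$ at every node of $\sigma$.

For $v\in\Omega$, let $j(v)$ be the first level below $K$ at which the node of $\sigma$ has flow less than $\eta$. If there is no such level, let $j(v)=K$. Flows do not increase along $\sigma$. By (21), the germ of $s_\sigma$ at $v$ is thus determined by $v$ and the first $j(v)$ letters of $\sigma$.

Choose $\sigma$ uniformly at random, and fix the random choices of a method that makes $q$ evaluations. Treat its output as evaluation number $q+1$. Let $J_i$ be the largest value of $j$ among the first $i$ evaluations, with $J_0=0$. After evaluation $i$, disclose the first $J_i$ letters of $\sigma$ to the method.

By induction, conditionally on all that has been disclosed, the remaining letters are independent and uniform. At any one level, at most $1/\eta$ nodes have flow at least $\eta$. Consequently

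$$\mathbb P(J_{i+1}>J_i+h)\le2^{-h}/\eta,\qquad h\ge0,$$

and so

$$\mathbb E(J_{i+1}-J_i)\le\log_2(1/\eta)+3\le\Lambda .$$

The output can be an $\epsilon$-solution only if $J_{q+1}=K$. By Markov's inequality, this has probability at most $(q+1)\Lambda/K$. Averaging over the random choices of the method, we see that success requires $q+1\ge K/(2\Lambda)$.

Since $N=e^{\Lambda/128}$ and $\Lambda\ge\tau_0\ln2$, this implies $q\ge e^{\Lambda/200}\ln(1/\epsilon)$ when $\tau_0$ is large. □

The dimension of the tree network is exponential in the lower bound. At a higher accuracy, a polynomial dimension is enough.

**Theorem 4.2** *Let $\tau_0\le\tau\le\kappa$ and $\epsilon=e^{-\Lambda}$. There are $\Omega$ and $B$, in dimension $m\le e^\Lambda$, for which every successful method makes at least $e^{\Lambda/200}$ evaluations, even if germs are returned.*

**Proof.** Let $K=\lfloor N\rfloor$ and $L=\lceil\log_2(4K^2/\eta)\rceil$. In the tree network, identify the nodes of each level whose words have the same last $L$ letters. For large $\tau_0$ we have $L\le\Lambda$ and

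$$m\le2K2^L\le16N^3/\eta\le e^\Lambda .$$

Propositions 4.1 and 4.2 apply to this network, and so does (23). Each link cost is at most $2bW$ in absolute value, so $R\le\tau WN/4$. Also $w_k\ge e^{-2}$ and

$$d_{a\pm}^2\le(\rho+1/\rho)B_a(d)\le2NB_a(d).$$

If $v$ has flow at most $1/2$ on the last link of $\sigma$, it follows that, for large $\tau_0$,

$$\frac{\Delta(v,v^\sigma)}R\ge\frac{e^{-2}}{32\,\tau W^2N^2}>e^{-\Lambda}.$$

Suppose that $(q+1)L\le K-1$, and again treat the output as an evaluation. Consider a fictitious run in which evaluation $i$ is answered with all factors $\theta_a^\pm$ at levels $k\ge iL$ replaced by $1$.

In this run, the $i$-th point depends only on the first $(i-1)L$ letters of $\sigma$. Given these letters, the node of $\sigma$ at a level $k$ with $iL\le k<K$ is uniform among $2^L$ nodes. It has flow at least $\eta$ with probability at most $2^{-L}/\eta$.

There are at most $K^2$ pairs $(i,k)$, so with probability at least $3/4$ none of these events occurs. In that case the true run coincides with the fictitious one, and its output is not an $\epsilon$-solution. Success therefore requires $q+1>(K-1)/L$, which proves the theorem. □

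## 5 Consequences for particular metrics and methods

In this section we relate the two bounds to the usual choices of metric and model. Theorems 3.1 and 4.1 together give our main result.

**Theorem 5.1** *For $\tau_0\le\tau\le\kappa$ and $\epsilon\le\kappa^{-2}$,*

$$\mathcal C(\kappa,\tau,\epsilon)=(1+\kappa/\tau)^{\Theta(\tau)}\ln(1/\epsilon).$$

*In particular, under (3) and (4) alone, the complexity is $\exp(\Theta(\kappa))\ln(1/\epsilon)$ in this range.*

Taking $\epsilon=\kappa^{-2}$ shows that no bound valid in all metrics and dimensions can be polynomial in $\kappa$ and $1/\epsilon$. For gradients, where $\tau=1$, Theorem 3.1 is polynomial in $\kappa$, in agreement with the theory of relative smoothness. Convex programs and monotone variational inequalities are thus exponentially separated under the same conditioning assumptions.

When $\tau=\kappa$, the metric (20) is block diagonal with blocks of order two. By Proposition 4.1 it is within a factor $32$ of the symmetric part of $\nabla s_\sigma$ at every point. The lower bound therefore holds even when the matrix of the symmetrized Newton method is known everywhere up to a constant factor.

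The upper bound can also be stated without a metric, as a result on nonlinear and asymmetric preconditioning.

**Proposition 5.1** *Let $g$ and $s$ be continuously differentiable and satisfy (5), with $\nabla g$ positive definite on $\Omega$. Assume that, for some $L\ge1$,*

$$d^T\nabla g(v)d\le d^T\nabla s(v)d\le L\,d^T\nabla g(v)d\quad\text{for all }v\in\Omega,\ d\in R^m .$$

*For $\epsilon\le1/2$, Algorithm A with model $g$ and $\kappa=\tau L$ attains $D_g(v^l,v^*)\le\epsilon\max_{\Omega\times\Omega}D_g$ after $(1+L)^{O(\tau)}\ln(1/\epsilon)$ iterations.*

**Proof.** Let $B$ be the symmetric part of $\nabla g$. Then $\Delta=D_g$, and both mappings belong to $\mathcal F(\Omega,B,\tau L,\tau)$. Apply Theorem 3.1. □

Finally, the metrics covered by Theorem 3.1 can be exponentially far from every Hessian metric.

**Proposition 5.2** *Let $B$ be the metric (20) on a tree network with $K\ge N$. Assume that $h$ is twice continuously differentiable and that*

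$$\|d\|_v^2\le d^T\nabla^2h(v)d\le L\|d\|_v^2$$

*for all $v\in\Omega$ and all $d$. Then $L\ge e^{\Lambda/128}/(256\kappa)$.*

**Proof.** For a word $a$, let $v^a$ be the average of the points $v^\sigma$ over the paths that begin with $a$. If $a$ has length $k<K$, then $v^a$ is the midpoint of $v^{a+}$ and $v^{a-}$. These two flows differ by at least $1/2$ on the link $a+$. By (22),

$$\tfrac12\,[h(v^{a+})+h(v^{a-})]-h(v^a)\ge\frac{w_k}{256W}.$$

Average this inequality over each level and sum over the levels. Since $\sum_{k<K}w_k\ge N/2$, the mean of $h(v^\sigma)-h(\bar v)$ is at least $N/(512W)$.

The mean of $v^\sigma-\bar v$ is zero. Taylor's formula therefore shows that the mean of $h(v^\sigma)-h(\bar v)$ is at most $LR\le L\tau W/4$. The result follows from $\tau W^2\le2\kappa$. □

## 6 Conclusion

Pointwise conditioning in an arbitrary known metric is enough to solve a monotone variational inequality at a global linear rate that depends on neither the dimension nor the metric. For asymmetry above an absolute constant and $\epsilon\le\kappa^{-2}$, the worst-case number of evaluations is $(1+\kappa/\tau)^{\Theta(\tau)}\ln(1/\epsilon)$. A correction of the auxiliary problem by $O(\Lambda)$ moving averages attains this bound.

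Some questions remain. The constants in the two exponents are far apart. Algorithm A is explicit once a model $g$ is available, but we have not bounded the work needed to construct $g$ from $B$ or to solve (10). We also leave open whether the diameter $R$ in Theorem 3.1 can be replaced by the initial error $\Delta(v^0,v^*)$.
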